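# WICKSELL'S CORPUSCLE PROBLEM FOR OCCLUDED SPHERES WITH AN UNKNOWN ISOTROPIC PROCESS OF CENTRES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study overlapping spheres in $\mathbb R^{d+1}$, $d\ge2$, whose diameters are i.i.d. and independent of the centres. Only a hyperplane section of the union set is observed. We show that the usual Poisson assumption on the centres is not needed. Let the centres form any unknown simple, stationary and isotropic point process with finite second moments, and let the diameter density be bounded, sufficiently fast decaying, and positive exactly on an interval starting at zero. Then the law of the section determines the diameter distribution by an explicit formula. This fails without isotropy.

For bounded diameters with a smooth density, and under mixing and moment conditions on the centres, we construct a uniformly strongly consistent estimator from a single window of volume $N$. Its version for the conditional distribution on a compact range of visible sizes is asymptotically normal, with error of order $\sqrt{\log N/N}$. This order cannot be improved even for Poisson centres without occlusion.

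*Mathematics Subject Classification:* 60D05, 60G55, 62G05, 62G20.

*Keywords:* germ-grain model, occlusion, Palm distribution, Abel transform, identifiability, minimax rate.

## 1. Introduction and Notation

An opaque body in $\mathbb R^{d+1}$ contains spherical particles. The distribution function (DF) $F$ of their diameters is to be found from the profiles they leave in the hyperplane $H=\mathbb R^d\times\{0\}$. Let $\mu$ be the intensity of the centres and $f$ the density of the *squared radius*, so that $F(r)=\int_0^{r^2/4}f(t)\,dt$. Then profiles with squared radius $s$ occur with intensity $\mu\,\mathcal Af(s)\,ds$, where

$$\mathcal Af(s)=\int_{\mathbb R}f(s+z^2)\,dz=\int_s^\infty\frac{f(t)}{\sqrt{t-s}}\,dt. \tag{1.1}$$

This equation of Wicksell [17] holds for every stationary system of spheres, see [14]. From $N$ independent profiles one can estimate $F$ at the rate $\sqrt{\log N/N}$ and no faster, see Groeneboom and Jongbloed [6] and Golubev and Levit [5]. Kernel estimators were studied in [7], and Heinrich [8] obtained limit theorems for non-Poisson centres. In these papers every profile is observed.

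If the spheres overlap and only their union is seen, some profiles disappear. For Poisson centres this loss can be corrected, because the chance that a given point of a sphere is uncovered does not depend on the size of the sphere. This fact underlies the tangent point method [15] and the estimators of Hug, Last, Pawlas and Weil [11]. Heinrich and Werner [9], whose paper is our starting point, used exposed tangent points to estimate $F$ consistently from a section, again for Poisson centres. For unions of interacting discs, the methods of [3, 16] fit a parametric model of the interaction.

Equation (1.1) requires no model for the centres. The aim of this paper is to show that the occlusion correction requires no such model either, apart from isotropy. Throughout, $d\ge2$.

**Condition (Iso).** The centres form a simple, stationary and isotropic point process $\Phi=\{X_i\}$ in $\mathbb R^{d+1}$ with intensity $\mu>0$ and $\mathsf E\,\Phi([0,1]^{d+1})^2<\infty$. The diameters are i.i.d., independent of $\Phi$, and have a density bounded by $C(1+r)^{-d-3}$.

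Let $T_i$ be the squared radii, $\mathbb B(x,r)$ the closed ball, and

$$\Xi=\bigcup_i\mathbb B(X_i,\sqrt{T_i}),\qquad \Xi^{(i)}=\bigcup_{j\ne i}\mathbb B(X_j,\sqrt{T_j}).$$

Under (Iso), a point on a sphere of squared radius $t$ is uncovered with an unknown probability $w(t)$. Abel inversion of the visible boundary therefore gives only the product $wf$. However, the rate at which a profile would become more or less exposed if it grew can also be read from the section. In the plane it is a sum of cotangents of corner angles. We show that Abel inversion of these rates gives $w'f$. The ratio of the two inversions is $w'/w$, and this separates $f$ from $w$.

Several ingredients have precedents. Palm vacancy probabilities such as $w$ appear in formulae for contact distributions [10]. Removing a selection effect through its logarithmic derivative recalls Lynden-Bell's estimator [13], although our truncation variable is not observed, and score matching [12]. Derivatives of exposed areas are familiar in molecular geometry [1]. To our knowledge the inversion formula and its statistical consequences are new. Compared with [9], we exclude $d=1$, use the whole visible boundary, and assume more smoothness.

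The results are stated in Section 2. Section 3 proves the inversion formula, Section 4 provides moment estimates, and Section 5 proves the main theorem. Section 6 contains the lower bounds, two examples and concluding remarks. We write $\mathsf P^!$ and $\mathsf E^!$ for the reduced Palm distribution and its expectation, and $\sigma$ for the uniform probability on $\mathbb S^{d-1}$. The positive constants $c,C$ may change from line to line.

## 2. Preliminaries and Main Results

Write $X_i=(x_i,z_i)\in\mathbb R^d\times\mathbb R$. If $s_i=T_i-z_i^2$ is positive, the $i$th ball has a profile with centre $x_i$ and squared radius $s_i$. Define

$$\omega_i(s)=\sigma\{u:(x_i+\sqrt s\,u,0)\notin\Xi^{(i)}\},\quad s>0,\qquad \xi_i=\omega_i(s_i),\qquad \zeta_i=\omega_i'(s_i), \tag{2.1}$$

with $\xi_i=\zeta_i=0$ if $s_i\le0$. We show in Section 3 that, almost surely, the $x_i$ are distinct and the derivatives $\zeta_i$ exist.

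*Sums weighted by $\xi_i$ or $\zeta_i$ are observable.* If $\xi_i>0$, an open piece of the profile's boundary lies on the boundary of the section. Since $d\ge2$, this piece determines $x_i$ and $s_i$. Distinct spheres meet in sets of surface measure zero. Hence the section determines the list of these visible profiles and their exposed fractions $\xi_i$.

For $s>s_i$, the number $\omega_i(s)$ is the fraction of a known sphere that lies outside $\Xi$. So the section also determines $\zeta_i$, as a right derivative. Finally, if $\xi_i=0$, the nonnegative function $\omega_i$ has a minimum at $s_i$, and so $\zeta_i=0$. Hidden profiles thus contribute nothing.

For $d=2$, the rate has the form

$$\zeta_i=\frac1{4\pi s_i}\sum_v\cot\theta_v. \tag{2.2}$$

Here $v$ runs over the endpoints of the exposed arcs of the $i$th circle, and $\theta_v\in(0,\pi)$ is the angle between the outer normals of the two circles meeting at $v$.

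For any unit vector $e\in\mathbb R^{d+1}$ put

$$w(t)=\mathsf P^!(\sqrt t\,e\notin\Xi)=\mathsf E^!\prod_jF\big(2|X_j-\sqrt t\,e|\big),\qquad p=\mu wf,\qquad q=\mu w'f. \tag{2.3}$$

For $\phi\in C_c^1(0,\infty)$ let

$$\mathcal D\phi(s)=\frac1\pi\int_0^s\frac{\phi'(v)}{\sqrt{s-v}}\,dv\quad(s>0),\qquad \mathcal D\phi(s)=0\quad(s\le0).$$

**Condition (Pos).** For some $B_0\in(0,\infty]$, we have $f>0$ a.e. on $(0,B_0)$ and $f=0$ beyond $B_0$.

**Theorem 2.1.** *Let (Iso) hold. Then $w$ is locally Lipschitz on $(0,\infty)$. For $\phi\in C_c^1(0,\infty)$ and bounded Borel sets $W\subset\mathbb R^d$,*

$$\mathsf E\sum_{x_i\in W}\xi_i\,\mathcal D\phi(s_i)=|W|\int\phi\,p\,dt,\qquad \mathsf E\sum_{x_i\in W}\zeta_i\,\mathcal D\phi(s_i)=|W|\int\phi\,q\,dt. \tag{2.4}$$

*Hence the law of $\Xi\cap H$ determines $p$ and $q$. On every interval $J\subset(0,\infty)$ on which $w>0$ and $f>0$ a.e., and for $t_0\in J$,*

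$$f(t)=\mathrm{const}\cdot p(t)\exp\Big\{-\int_{t_0}^t\frac{q(v)}{p(v)}\,dv\Big\}\quad\text{a.e.} \tag{2.5}$$

*Under (Pos), $w$ is positive everywhere. Consequently, two models that satisfy (Iso) and (Pos) and have sections with the same law have the same $F$.*

The uniform and Rayleigh diameters used as examples in [9] are both covered.

For estimation we need two more conditions. Here $C^\beta$ is the Hölder class with bounded derivatives up to order $k=\lceil\beta\rceil-1$, the last being Hölder continuous of order $\beta-k$.

**Condition $(F_\beta)$.** We have $f\in C^\beta[0,\infty)$ for some $\beta>1$, and $f=0$ on $[B,\infty)$. The numbers $\beta$ and $B$ are known.

**Condition (Mix).** All moments of $\Phi([0,1]^{d+1})$ are finite, and $\mathsf E^!\sum_{|X_j|\le1}|X_j|^{-2}<\infty$. For each $R>0$, the strong mixing coefficient between the restrictions of $\Phi$ to $\mathbb B(o,R)$ and $\mathbb B(x,R)$ is $O(|x|^{-\varrho})$ for some $\varrho>d$.

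The Palm condition holds whenever the pair correlation function is bounded near the origin. Poisson, Matérn hard-core and Matérn cluster processes all satisfy (Mix).

Let $W_n=[0,n)^d$, and suppose that the section is observed in the $\sqrt B$-neighbourhood of $W_n$. Put

$$N=n^d,\qquad h=N^{-1/(2\beta+2)},\qquad \varepsilon=1/\log N.$$

Take $K\in C^1(\mathbb R)$ with support in $[-1,1]$, integral one, and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $K_{h,t}(v)=h^{-1}K((v-t)/h)$. For large $n$ and $t\in[\varepsilon,B]$ define

$$\hat p(t)=\frac1N\sum_{x_i\in W_n}\xi_i\,\mathcal DK_{h,t}(s_i),\qquad \hat q(t)=\frac1N\sum_{x_i\in W_n}\zeta_i\,\mathcal DK_{h,t}(s_i),$$

$$\hat\ell=\frac{\hat q}{\hat p\vee\varepsilon},\qquad \hat g(t)=\hat p(t)\exp\Big\{-\int_\varepsilon^t\hat\ell(v)\,dv\Big\}. \tag{2.6}$$

For an interval $I\subset[\varepsilon,B]$ put

$$\hat f_{n,I}=\frac{\hat g\,1_I}{\int_I\hat g},\qquad \hat F_{n,I}(r)=\int_0^{r^2/4}\hat f_{n,I}(t)\,dt,$$

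with value zero if the denominator vanishes. Define $f_I$ and $F_I$ from $f$ in the same way. Thus $F_I$ is the diameter DF given that the squared radius lies in $I$. Finally, let $\hat F_n=\hat F_{n,[\varepsilon,B]}$. These estimators use no information about $\Phi$.

Our main result is the following.

**Theorem 2.2.** *Let (Iso), (Mix) and $(F_\beta)$ hold, and let $n\to\infty$.*

*(a) If (Pos) holds, then $\sup_{r\ge0}|\hat F_n(r)-F(r)|\to0$ $\mathsf P$-a.s.*

*(b) Let $I=[a,b]\subset(0,B)$ satisfy $\min_Ip>0$, and let $t=r^2/4\in(a,b)$. Then*

$$\hat f_{n,I}(t)-f_I(t)=O_{\mathsf P}\big(N^{-\beta/(2\beta+2)}\big),\qquad \hat F_{n,I}(r)-F_I(r)=O_{\mathsf P}\big(\sqrt{\log N/N}\big). \tag{2.7}$$

*For a given law of $\Phi$, these bounds are uniform over any set of densities on which $\|f\|_{C^\beta}$ and $1/\min_Ip$ are bounded.*

*(c) In the situation of (b), there are numbers $c_n\asymp\sqrt{N/\log N}$, depending on the model, such that $c_n(\hat F_{n,I}(r)-F_I(r))$ converges in law to $\mathcal N(0,1)$.*

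Parts (b) and (c) do not need (Pos), so the diameters may be bounded away from zero. Heinrich and Werner [9, Section 6] asked whether their estimator is asymptotically normal. Part (c) gives such a limit law for a different estimator, without their Poisson assumption.

The next theorem shows that occlusion and ignorance of $\Phi$ together cost nothing in the rates (2.7). Lower bounds of this type are classical [5, 6]. We include a proof for our conditional targets.

**Theorem 2.3.** *Let $\Phi$ be Poisson with known intensity, and suppose that all profiles centred within distance $2\sqrt B$ of $W_n$ are observed individually. Let $f_0$ satisfy $(F_\beta)$ and be positive on $I=[a,b]\subset(0,B)$, and let $t=r^2/4\in(a,b)$. For every $C^\beta$-neighbourhood $\mathcal U$ of $f_0$ among the densities satisfying $(F_\beta)$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{f\in\mathcal U}\mathsf P_f\Big(|\hat\theta-F_I(r)|\ge c\sqrt{\log N/N}\Big)\ge\frac14,$$

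*where the infimum is over all estimators. The same holds for $f_I(t)$ with the rate $N^{-\beta/(2\beta+2)}$.*

## 3. The Exposed Fraction and the Inversion Formula

Put $\rho_{ij}=|x_i-x_j|$. Call a configuration of centres *admissible* if $\rho_{ij}>0$ for $i\neq j$ and, for almost all marks, every bounded set meets only finitely many balls.

Under (Iso), $\Phi$ is a.s. admissible. The mean volume of a ball is finite, which gives the second property. The measure $\mathsf E^!\Phi(\cdot)$ is rotation invariant and has no atom at the origin. It therefore gives no mass to the vertical axis, which gives the first property. Admissibility is translation invariant, so it also holds for the Palm version of $\Phi$.

We set $\omega_i'(s)=0$ where the derivative does not exist.

**Lemma 3.1.** *Fix an admissible configuration and an index $i$, and write $y_u=(x_i+\sqrt s\,u,0)$. Probabilities refer to the marks only.*

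*(a) Almost surely, $\omega_i$ is locally absolutely continuous on $(0,\infty)$. Its variation on $(0,s]$ is at most twice the number of other balls meeting $\{(x,0):|x-x_i|^2\le s\}$.*

*(b) For each $s>0$, a.s. $|\omega_i'(s)|\le\sum_{j\ne i}Z_j(s)$, where $Z_j(s)=0$ unless the $j$th ball contains some $y_u$, and*

$$\mathsf EZ_j(s)\le s^{-1/2}\int|X_j-y_u|\,f(|X_j-y_u|^2)\,\sigma(du), \tag{3.1}$$

$$\mathsf P(Z_j(s)>y)\le C\|f\|_\infty\frac{(\sqrt s+\rho_{ij})^2}{\rho_{ij}\,s^{3/2}\,y^2},\qquad y>0. \tag{3.2}$$

**Proof of Lemma 3.1.** Write $\rho=\rho_{ij}$ and $e_j=(x_j-x_i)/\rho$. The $j$th ball contains $y_u$ if and only if

$$\langle u,e_j\rangle\ge\lambda_j(s):=\frac{s+\rho^2-s_j}{2\rho\sqrt s}.$$

This remains true for $s_j<0$, when $\lambda_j(s)>1$. The covered directions thus form a cap with fixed axis $e_j$ and measure $\gamma(\lambda_j(s))$, where $\gamma(\lambda)=\sigma\{u:\langle u,e_j\rangle\ge\lambda\}$. The function $\gamma$ is absolutely continuous. Moreover, $-\gamma'$ is the density of $\langle u,e_j\rangle$, and

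$$|\gamma'(\lambda)|=C(1-\lambda^2)^{(d-3)/2}\le C(1-\lambda^2)^{-1/2}\quad\text{for }|\lambda|<1.$$

Caps with the same axis are nested. Therefore

$$|\omega_i(s)-\omega_i(s')|\le\sum_{j\ne i}|\gamma(\lambda_j(s))-\gamma(\lambda_j(s'))|,$$

and the sum is locally finite. Each $\lambda_j$ is smooth and has at most two intervals of monotonicity. This proves (a).

For fixed $s$, a.s. no $|\lambda_j(s)|$ equals one. We may therefore take

$$Z_j(s)=|\gamma'(\lambda_j(s))\,\lambda_j'(s)|,\qquad \lambda_j'(s)=\frac{\sqrt s-\rho\lambda_j(s)}{2\rho s}.$$

The variable $\lambda_j(s)$ is affine in $T_j$. Its density at the point $\langle u,e_j\rangle$ is $2\rho\sqrt s\,f(|X_j-y_u|^2)$. Hence

$$\mathsf EZ_j(s)=s^{-1/2}\int\big|\sqrt s-\rho\langle u,e_j\rangle\big|\,f(|X_j-y_u|^2)\,\sigma(du).$$

Since $\sqrt s-\rho\langle u,e_j\rangle=\langle(u,0),y_u-X_j\rangle$, we obtain (3.1).

The event $Z_j(s)>y$ implies

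$$0<1-\lambda_j(s)^2<C(\sqrt s+\rho)^2(\rho sy)^{-2}.$$

The set of such values of $\lambda_j(s)$ has length at most twice the right-hand side. Multiplying by the density bound $2\rho\sqrt s\|f\|_\infty$ gives (3.2). ∎

Given $\Phi$, the variable $s_i$ has a density and is independent of the function $\omega_i$. So $\zeta_i$ exists a.s., as claimed in Section 2.

For $d=2$, each endpoint of an exposed arc is a.s. a transversal intersection with exactly one other circle $j$. The laws of sines and cosines give $-\frac{d}{ds}\arccos\lambda_j(s)=\cot\theta_v/(2s)$ at $s=s_i$. Summing and dividing by $2\pi$ yields (2.2).

**Proof of Theorem 2.1.** Let $Q=[0,1]^{d+1}$. Campbell's formula and the Cauchy–Schwarz inequality give

$$\mu\,\mathsf E^!\Phi(y+Q)\le\mathsf E[\Phi(Q)\Phi(y+2Q)]\le C\quad\text{for all }y.$$

By (Iso), $rf(r^2)\le C(1+r)^{-d-3}$ and $1-F(2r)\le C(1+r)^{-d-2}$. Summing over unit cubes, we get

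$$\sup_y\ \mathsf E^!\sum_j\Big(|X_j-y|\,f(|X_j-y|^2)+1-F(2|X_j-y|)\Big)<\infty. \tag{3.3}$$

Under $\mathsf P^!$, define

$$\omega(s;z)=\sigma\{u:(\sqrt s\,u,-z)\notin\Xi\}.$$

This is the function (2.1) for a typical centre at height $z$ above the hyperplane. By isotropy,

$$\mathsf E^!\omega(s;z)=w(s+z^2). \tag{3.4}$$

Lemma 3.1 and (3.3) give $\mathsf E^!|\partial_s\omega(s;z)|\le Cs^{-1/2}$, uniformly in $z$. By Fubini's theorem, $w$ is locally absolutely continuous with $|w'(t)|\le Ct^{-1/2}$, and for each $z$

$$\mathsf E^!\partial_s\omega(s;z)=w'(s+z^2)\quad\text{for a.e. }s. \tag{3.5}$$

Thus differentiation within the section gives the radial derivative in $\mathbb R^{d+1}$, whatever the unobserved height $z$ is.

Let $\psi$ be bounded and vanish on $(-\infty,\eta)$ for some $\eta>0$. The mark of the typical centre is independent of everything else. Campbell's formula, (3.4) and (3.5) therefore give

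$$\mathsf E\sum_{x_i\in W}\xi_i\psi(s_i)=|W|\int\psi\,\mathcal Ap\,ds,\qquad \mathsf E\sum_{x_i\in W}\zeta_i\psi(s_i)=|W|\int\psi\,\mathcal Aq\,ds.$$

All sums and integrals converge absolutely, since $\int\mathcal Af=2\mathsf E\sqrt{T_1}<\infty$. For $\psi=\mathcal D\phi$, the identity $\int_v^t[(s-v)(t-s)]^{-1/2}ds=\pi$ gives

$$\int_0^t\psi(s)(t-s)^{-1/2}\,ds=\phi(t).$$

This proves (2.4). On $J$ we have $q/p=(\log w)'$ a.e., which gives (2.5).

Now assume (Pos). For fixed $t\ge0$, $\mathsf P^!$-a.s. no centre lies at $\sqrt t\,e$, by isotropy if $t>0$ and by simplicity if $t=0$. So every factor of the product in (2.3) is positive. By (3.3) the product itself is a.s. positive, and hence $w(t)>0$. It follows that $B_0$ is the right endpoint of the support of $p$. Formula (2.5) on $(0,B_0)$ and the condition $\int f=1$ now determine $f$. ∎

## 4. Moment Estimates for Sums over Visible Profiles

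In this section and the next we assume (Iso), (Mix) and $(F_\beta)$. We first show that $w$ inherits smoothness from $f$, with no smoothness assumption on $\Phi$.

**Lemma 4.1.** *The function $w$ is continuous on $[0,\infty)$. For $0<\eta\le1$, on the interval $[\eta,B+1]$,*

$$\|w\|_{C^{\beta+1}}+\|p\|_{C^\beta}+\|q\|_{C^\beta}\le C\eta^{-C}.$$

**Proof of Lemma 4.1.** The function $y\mapsto F(2|y|)=\int_0^{|y|^2}f$ belongs to $C^{\beta+1}(\mathbb R^{d+1})$. It takes values in $[0,1]$ and equals one for $|y|^2\ge B$.

For $r$ in a bounded interval, the product $\prod_jF(2|X_j-re|)$ therefore involves only the centres in a fixed ball. If there are $\nu$ of them, Leibniz' rule bounds its $C^{\beta+1}$-norm by $C(1+\nu)^{\lceil\beta\rceil+1}$. All Palm moments of $\nu$ are finite. Hence $r\mapsto w(r^2)$ is locally in $C^{\beta+1}$, and substituting $r=\sqrt t$ proves the lemma. ∎

Put $L=2\sqrt B+\sqrt d$ and

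$$Q_k=(k+[0,1)^d)\times[-\sqrt B,\sqrt B]\quad(k\in\mathbb Z^d),$$

$$\nu_i=\Phi(\mathbb B(X_i,2L)),\qquad \kappa_i=1+\sum_{0<|X_j-X_i|\le L}\rho_{ij}^{-1}.$$

For $X_i\in Q_k$ we have $\Phi(Q_k)\le\nu_i$. We claim that

$$\mathsf E\sum_{X_i\in Q_0}\nu_i^l\,\kappa_i<\infty\quad\text{for every }l\ge1. \tag{4.1}$$

Indeed, $\nu_i$ is invariant under rotations about $X_i$. Averaging $\rho_{ij}^{-1}$ over these rotations gives $C|X_i-X_j|^{-1}$, where $C<\infty$ because $d\ge2$. The Cauchy–Schwarz inequality and (Mix) then give (4.1).

For $\eta\le s\le B-z_i^2$, only centres within distance $L$ of $X_i$ affect $\omega_i$ near $s$. Lemma 3.1 and a union bound yield

$$\mathsf E\big[|\omega_i'(s)|\,\big|\,\Phi\big]\le C\eta^{-1/2}\nu_i,\qquad \mathsf P\big(|\omega_i'(s)|>y\,\big|\,\Phi\big)\le C\eta^{-2}\nu_i^2\kappa_i\,y^{-2}. \tag{4.2}$$

This tail bound allows $\zeta_i$ to have infinite variance, so we truncate it in the proofs. Let $\sqrt N\le\tau\le N$, and let $\psi_1,\psi_2$ be bounded functions vanishing on $(-\infty,\eta)$, where $0<\eta\le1$. Put

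$$Y_i=\xi_i\psi_1(s_i)+\zeta_i1\{|\zeta_i|\le\tau\}\,\psi_2(s_i),\qquad S_k=\sum_{X_i\in Q_k}Y_i,\qquad S=\sum_{k\in\{0,\dots,n-1\}^d}S_k. \tag{4.3}$$

Norms of these functions are taken over $(0,B)$. Write $\Theta=\|\psi_1\|_2^2+\|\psi_2\|_2^2\log N$.

**Lemma 4.2.** *With constants independent of $n,\eta,\tau,\psi_1,\psi_2$:*

*(a) $\mathsf E[Y_i^2\mid\Phi]\le C\eta^{-2}\Theta\,\nu_i^2\kappa_i$.*

*(b) $\operatorname{Var}\mathsf E[S\mid\Phi]\le C\eta^{-1}N(\|\psi_1\|_1+\|\psi_2\|_1)^2$ and $\operatorname{Var}S\le C\eta^{-2}N\Theta$.*

*(c) Removing the truncation changes $\mathsf ES$ by at most $C\eta^{-2}N\tau^{-1}\|\psi_2\|_1$. The probability that $|\zeta_i|>\tau$ for some $i$ with $x_i\in W_n$ and $s_i\ge\eta$ is at most $C\eta^{-2}N\tau^{-2}$.*

**Proof of Lemma 4.2.** Given $\Phi$, the variable $s_i$ has a bounded density and is independent of $\omega_i(\cdot)$. Integrating the tail bound in (4.2), we find

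$$\mathsf E\big[\omega_i'(s)^2\,1\{|\omega_i'(s)|\le\tau\}\mid\Phi\big]\le C\eta^{-2}\nu_i^2\kappa_i\log N,$$

$$\mathsf E\big[|\omega_i'(s)|\,1\{|\omega_i'(s)|>\tau\}\mid\Phi\big]\le C\eta^{-2}\nu_i^2\kappa_i\,\tau^{-1}.$$

Together with $0\le\xi_i\le1$, (4.1) and (4.2), these bounds give (a) and (c).

By the first bound in (4.2),

$$|\mathsf E[S_k\mid\Phi]|\le C\eta^{-1/2}(\|\psi_1\|_1+\|\psi_2\|_1)\sum_{X_i\in Q_k}\nu_i.$$

The last sum has moments of all orders, and $\mathsf E[S_k\mid\Phi]$ depends only on the centres in a ball of fixed radius about $(k,0)$. Davydov's inequality [4, Section 1.2] states that

$$|\operatorname{Cov}(U,V)|\le8\alpha^{1-2/l}\|U\|_l\|V\|_l$$

if the $\sigma$-fields of $U$ and $V$ have strong mixing coefficient $\alpha$. Choose $l$ with $\varrho(1-2/l)>d$. The covariances are then summable over $\mathbb Z^d$, which proves the first part of (b).

Given $\Phi$, the variable $S_k$ depends only on the marks of centres within distance $L$ of $Q_k$. So $(S_k)$ is conditionally $m$-dependent, with $m=\lceil2L\rceil+1$. By (a),

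$$\mathsf E[S_k^2\mid\Phi]\le C\eta^{-2}\Theta\sum_{X_i\in Q_k}\nu_i^3\kappa_i. \tag{4.4}$$

Hence $\mathsf E\operatorname{Var}(S\mid\Phi)\le C\eta^{-2}N\Theta$, and the second part of (b) follows. ∎

Write $\delta_p=\hat p-p$, $\delta_q=\hat q-q$ and $\Delta_n^2=\int_\varepsilon^B(\delta_p^2+\delta_q^2)\,dt$.

**Lemma 4.3.** *For fixed $t\in(0,B)$, $\delta_p(t)=O_{\mathsf P}(h^\beta)$. Moreover, $\Delta_n^2=O_{\mathsf P}(h^{2\beta}\log^CN)$, and $\Delta_n\log^lN\to0$ a.s. for every $l$.*

**Proof of Lemma 4.3.** By scaling,

$$\mathcal DK_{h,t}(s)=h^{-3/2}K^*\Big(\frac{s-t}h\Big),\qquad K^*(x)=\frac1\pi\int_{-\infty}^x\frac{K'(v)}{\sqrt{x-v}}\,dv.$$

The function $K^*$ is bounded and vanishes for $x\le-1$. Integration by parts shows that it is $O(x^{-3/2})$ at infinity. Therefore

$$N^{-1}\|\mathcal DK_{h,t}\|_2^2\le C/(Nh^2)=Ch^{2\beta}.$$

By (2.4), $\mathsf E\hat p(t)=\int K_{h,t}\,p$ and $\mathsf E\hat q(t)=\int K_{h,t}\,q$. Taylor's formula and Lemma 4.1 bound both biases by $C\eta^{-C}h^\beta$ when $t-h\ge\eta$. Lemma 4.2 with fixed $\eta$ and $\psi_2=0$ now gives the first assertion.

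Next take $\eta=\varepsilon/2$ and $\tau=N$, and let $\tilde\Delta_n$ be defined like $\Delta_n$ but with the truncated $\zeta_i$. Lemma 4.2 gives

$$\mathsf E\tilde\Delta_n^2\le Ch^{2\beta}\log^CN,\qquad \mathsf P(\tilde\Delta_n\ne\Delta_n)\le CN^{-1}\log^2N.$$

Here $h^{2\beta}=n^{-d\beta/(\beta+1)}$, and $d\beta/(\beta+1)>1$. Both bounds are thus summable in $n$, even after multiplication by any power of $\log N$. The remaining assertions follow from Markov's inequality and the Borel–Cantelli lemma. ∎

Integrals of $\delta_p$ and $\delta_q$ are much smaller than their pointwise values.

**Lemma 4.4.** *Let $\phi$ have bounded variation on $\mathbb R$ and vanish outside a compact interval $I\subset(0,B)$. For large $n$,*

$$\int\phi\,\hat p=\frac1N\sum_{x_i\in W_n}\xi_i\psi_\phi(s_i),\qquad \int\phi\,\hat q=\frac1N\sum_{x_i\in W_n}\zeta_i\psi_\phi(s_i),$$

*where*

$$\psi_\phi(s)=\frac1\pi\int G_h(s-y)\,d\phi(y),\qquad G_h(x)=\int_{hv<x}\frac{K(v)}{\sqrt{x-hv}}\,dv. \tag{4.5}$$

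*We have $\|\psi_\phi\|_1\le C$, $\|\psi_\phi\|_2^2\le C\log N$ and $\|\psi_\phi\|_\infty\le Ch^{-1/2}$. If $\phi$ is Lipschitz on $\mathbb R$, then $\|\psi_\phi\|_\infty\le C$. Both $\int\phi\,\delta_p$ and $\int\phi\,\delta_q$ have expectation $O(N^{-1/2})$ and are $O_{\mathsf P}(N^{-1/2}\log N)$.*

**Proof of Lemma 4.4.** The function $\int\phi(t)K_{h,t}\,dt$ has derivative $\int K_{h,y}\,d\phi(y)$. Applying $\mathcal D$ gives (4.5). Directly from the definition of $G_h$,

$$|G_h(x)|\le C(h+|x|)^{-1/2},\qquad G_h(x)=x^{-1/2}\big(1+O(h/x)\big)\quad\text{for }x\ge2h. \tag{4.6}$$

The norm bounds follow from (4.6) and Minkowski's inequality.

Let $P$ be a primitive of $p$, and put $P_h(t)=\int K(v)P(t+hv)\,dv$. Near $I$ we have $P\in C^{\beta+1}$, so $|P_h-P|\le Ch^{\beta+1}=CN^{-1/2}$. Therefore

$$\mathsf E\int\phi\,\delta_p=-\int(P_h-P)\,d\phi=O(N^{-1/2}).$$

The same argument applies to $q$. The last assertion now follows from Lemma 4.2 with $\tau=N$. ∎

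## 5. Proof of the Main Theorem

**Proof of Theorem 2.2 (a).** Under (Pos), $w$ is continuous and positive on $[0,B]$. Put $\ell_\varepsilon=q/(p\vee\varepsilon)$. Then

$$|\ell_\varepsilon(t)|\le|w'(t)|/w(t)\le Ct^{-1/2},\qquad \ell_\varepsilon\to(w'/w)\,1_{(0,B_0)}\quad\text{a.e.}$$

On $[\varepsilon,B]$ we also have

$$|\hat\ell-\ell_\varepsilon|\le\varepsilon^{-1}|\delta_q|+\varepsilon^{-2}|q|\,|\delta_p|,\qquad |q|\le C\varepsilon^{-1/2}.$$

By Lemma 4.3 and dominated convergence, almost surely

$$\sup_{\varepsilon\le t\le B}\Big|\exp\Big\{-\int_\varepsilon^t\hat\ell\Big\}-\frac{w(0)}{w(t\wedge B_0)}\Big|\to0.$$

Hence $\hat g\,1_{[\varepsilon,B]}\to\mu w(0)f$ in $L^1$ almost surely. Normalising and integrating proves (a).

**Proof of Theorem 2.2 (b).** On $I$, both $p$ and $w$ are bounded away from zero, and $p$, $w$ and $\ell=w'/w$ are continuously differentiable. Put $\bar p=\hat p\vee\varepsilon$, and let $n$ be so large that $\varepsilon\le\frac12\min_Ip$. Then

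$$|\bar p-p|\le|\delta_p|,\qquad |\bar p-\hat p|\le|\delta_p|\,1\{|\delta_p|\ge\tfrac12\min\nolimits_Ip\}\le C\delta_p^2.$$

Consequently,

$$\hat\ell-\ell=\frac{\delta_q-\ell\,(\bar p-p)}{\bar p}=\frac{\delta_q-\ell\,\delta_p}p+O\big(\varepsilon^{-1}(\delta_p^2+\delta_q^2)\big).$$

Let $R_n=\varepsilon^{-1}\Delta_n^2$. Since $\beta>1$, Lemma 4.3 gives $R_n=o_{\mathsf P}(N^{-1/2})$. For $v\in I$ put

$$U(v)=\int_a^v(\hat\ell-\ell),\qquad U_1(v)=\int_a^v\frac{\delta_q-\ell\,\delta_p}p.$$

Then $|U-U_1|\le CR_n$ and $|U_1|\le C\Delta_n$. On $I$, the function $\hat g$ is a positive multiple of

$$g^*=\Big(f+\frac{\delta_p}{\mu w}\Big)e^{-U},$$

so $\hat f_{n,I}=g^*1_I/\int_Ig^*$.

On the event $R_n\le1$ we have $e^{-U}=1-U_1+O(R_n)$, uniformly on $I$. For a step function $\chi$ on $I$, Fubini's theorem therefore gives

$$\int_I\chi g^*=\int_I\chi f+\int\phi_1\delta_p+\int\phi_2\delta_q+o_{\mathsf P}(N^{-1/2}), \tag{5.1}$$

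where $\phi_1$ and $\phi_2$ vanish outside $I$ and, on $I$,

$$\phi_2(v)=-\frac1{p(v)}\int_v^b\chi f,\qquad \phi_1=\frac{\chi}{\mu w}-\ell\,\phi_2.$$

Take $\chi=1$. By Lemma 4.4,

$$\int_Ig^*=\int_If+O_{\mathsf P}(N^{-1/2}\log N).$$

The same lemma gives $U(t)=O_{\mathsf P}(N^{-1/2}\log N)$. Since $\delta_p(t)=O_{\mathsf P}(h^\beta)$, the first bound in (2.7) follows.

From now on take $\chi=1_{[a,t]}-F_I(r)$. Then

$$\int_I\chi f=0,\qquad \hat F_{n,I}(r)-F_I(r)=\frac{\int_I\chi g^*}{\int_Ig^*}.$$

The function $\phi_2$ now vanishes at both $a$ and $b$, so it is Lipschitz on $\mathbb R$. The function $\phi_1$ is piecewise Lipschitz, with jumps only at $a$, $t$ and $b$.

In (4.3) choose

$$\psi_1=\psi_{\phi_1},\qquad \psi_2=\psi_{\phi_2},\qquad \eta=\min(a/2,1),\qquad \tau=N^{1/2}\log^{1/4}N.$$

By Lemma 4.4, $\|\psi_1\|_1+\|\psi_2\|_\infty\le C$ and $\Theta\le C\log N$. By Lemma 4.2 (c), the truncation has no effect with probability tending to one, and it changes $\mathsf ES/N$ by $O(N^{-1/2})$. Lemma 4.2 (b) gives $\mathsf E[S\mid\Phi]-\mathsf ES=O_{\mathsf P}(\sqrt N)$. Together with the bias bound in Lemma 4.4, this turns (5.1) into

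$$\int_I\chi g^*=\frac{S-\mathsf E[S\mid\Phi]}N+O_{\mathsf P}(N^{-1/2}). \tag{5.2}$$

Put $V_n=\operatorname{Var}(S\mid\Phi)$. Lemma 4.2 gives $\mathsf EV_n\le CN\log N$, which proves the second bound in (2.7). All constants used depend on $f$ only through $\|f\|_{C^\beta}$ and $\min_Ip$. This proves the stated uniformity.

**Proof of Theorem 2.2 (c).** We keep the notation of (5.2) and proceed in three steps.

*Step 1: $\mathsf EV_n\ge cN\log N$.* Given $\Phi$, the marks are independent. Orthogonal projection gives

$$V_n\ge\sum_i\operatorname{Var}\big(\mathsf E[S\mid\Phi,T_i]\,\big|\,\Phi\big),$$

where we sum over $x_i\in W_n$ with $|z_i|\le\sqrt B$.

A term $Y_j$ can depend on $T_i$ only if $|X_j-X_i|\le L$. For such $j\ne i$, integrate first over $T_j$. The variation bound in Lemma 3.1 (a) gives

$$\mathsf E\big[|Y_j|\,\big|\,\Phi,T_i\big]\le C\|\psi_1\|_1+C\|\psi_2\|_\infty\,\nu_i\le C\nu_i.$$

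For $j=i$, put $\bar\omega_i(s)=\mathsf E[\omega_i(s)\mid\Phi]$. By (4.2),

$$\mathsf E[Y_i\mid\Phi,T_i]=\bar\omega_i(s_i)\psi_1(s_i)+O(\nu_i),\qquad \mathsf E[Y_i\mid\Phi]=O(\nu_i).$$

Hence

$$\mathsf E[S\mid\Phi,T_i]-\mathsf E[S\mid\Phi]=\bar\omega_i(s_i)\psi_1(s_i)+O(\nu_i^2).$$

Now use $(x+y)^2\ge x^2/2-y^2$, Campbell's formula, and Jensen's inequality together with (3.4). This yields

$$\mathsf EV_n\ge\frac N2\int\psi_1(s)^2\,\mathcal A(wp)(s)\,ds-CN.$$

On $[t,(t+b)/2]$ the function $\mathcal A(wp)$ is bounded away from zero. The jump of $\phi_1$ at $t$ is $-1/(\mu w(t))$, so on this interval (4.5) gives

$$\psi_1(s)=-\frac{G_h(s-t)}{\pi\mu w(t)}+O(1).$$

By (4.6), the integral above is at least $c\log(1/h)-C$. This completes Step 1.

*Step 2: $V_n/\mathsf EV_n\to1$ in probability.* Write $V_n=\sum_kV_{n,k}$, where

$$V_{n,k}=\sum_{|l-k|_\infty\le m}\operatorname{Cov}(S_k,S_l\mid\Phi)$$

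and $k,l\in\{0,\dots,n-1\}^d$. Each $V_{n,k}$ depends only on the centres in a ball of fixed radius about $(k,0)$. By (4.1) and (4.4), $|V_{n,k}|\le\Gamma_k\log N$, where the $\Gamma_k$ are identically distributed and integrable, and do not depend on $n$.

Truncate $V_{n,k}/\log N$ at $\pm M$. By (Mix), the truncated sum has variance at most $CM^2N$. The remainder has mean absolute value at most $N\,\mathsf E[\Gamma_0;\Gamma_0>M]$. Letting first $n$ and then $M$ tend to infinity gives $\mathsf E|V_n-\mathsf EV_n|=o(N\log N)$. The claim now follows from Step 1.

*Step 3: normal approximation.* We use the following result of Chen and Shao [2, Theorem 2.6]. Suppose that a finite $m$-dependent field of centred variables on $\mathbb Z^d$ has a sum of variance one. Then the Kolmogorov distance between this sum and $\mathcal N(0,1)$ is at most $C(m,d)$ times the sum of the third absolute moments.

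Since $\|\psi_1\|_\infty\le Ch^{-1/2}\le C\tau$, we have $|Y_i|\le C\tau$. Lemma 4.2 (a) and (4.1) give

$$\mathsf E|S_k|^3\le C\tau\,\mathsf E\sum_{X_i\in Q_k}\nu_i^2Y_i^2\le C\tau\log N.$$

Apply the quoted theorem conditionally on $\Phi$. The conditional Kolmogorov distance between $(S-\mathsf E[S\mid\Phi])/\sqrt{V_n}$ and $\mathcal N(0,1)$ is at most

$$CV_n^{-3/2}\sum_k\mathsf E\big[|S_k|^3\,\big|\,\Phi\big]=O_{\mathsf P}\Big(\frac{\tau}{\sqrt{N\log N}}\Big)=O_{\mathsf P}(\log^{-1/4}N).$$

By bounded convergence, the normal limit also holds unconditionally. Step 2 and (5.2) now prove (c), with

$$c_n=\frac{N\int_If}{\sqrt{\mathsf EV_n}}\asymp\sqrt{N/\log N}.\qquad ∎$$

## 6. Lower Bounds, Two Examples and Concluding Remarks

**Proof of Theorem 2.3.** Choose a smooth function $\vartheta$ supported in $[-1,1]$ with $\int\vartheta=0$, $\int_{-1}^0\vartheta=1$ and $\vartheta(0)\ne0$. Since its integral vanishes, $|\mathcal A\vartheta(x)|\le C(1+|x|)^{-3/2}$ on $\mathbb R$.

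Put $\vartheta_k(v)=2^k\vartheta(2^k(v-t))$. Then

$$|\mathcal A\vartheta_k(s)|\le C\,2^{k/2}(1+2^k|s-t|)^{-3/2}.$$

Fix $k_0$ such that $\vartheta_k$ is supported in $I$ for $k\ge k_0$, and let $M=\lfloor\log_2(1/h)\rfloor$. For a small constant $c_0>0$ define

$$\delta_1=\frac{c_0}{\sqrt N}\,\vartheta_M,\qquad \delta_2=\frac{c_0}{\sqrt{NM}}\sum_{k=k_0}^M\vartheta_k.$$

Both functions have integral zero, have $C^\beta$-norm at most $Cc_0$, and tend to zero uniformly. So $f_0+\delta_j\in\mathcal U$ for small $c_0$ and large $n$. Summing geometric series gives

$$|\mathcal A\delta_2(s)|\le Cc_0(NM)^{-1/2}(|s-t|+2^{-M})^{-1/2}.$$

Hence $\int_0^b(\mathcal A\delta_j)^2\le Cc_0^2/N$ for $j=1,2$.

The observed profiles form a Poisson process with intensity $\mu\,\mathcal Af(s)\,dx\,ds$ over a region of volume $O(N)$. The function $\mathcal Af_0$ is bounded away from zero on $[0,b]$, and $\mathcal A\delta_j$ vanishes beyond $b$. The Kullback–Leibler divergence between the laws under $f_0+\delta_j$ and $f_0$ is therefore at most

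$$CN\int_0^b\frac{(\mathcal A\delta_j)^2}{\mathcal Af_0}\,ds\le Cc_0^2.$$

For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. Every test between them thus has an error probability of at least $1/4$.

On the other hand, $\delta_1$ changes $f_I(t)$ by at least $cN^{-\beta/(2\beta+2)}$, and $\delta_2$ changes $F_I(r)$ by at least $c\sqrt{M/N}$. Since $M\asymp\log N$, both assertions follow. ∎

**Example 6.1 (Isotropy cannot be dropped).** Take a Poisson process of intensity one, and replace each point $Y$ by the two centres $Y$ and $Y+(0,\dots,0,1)$. Let the squared radii be independent and standard exponential. This model satisfies (Pos), (Mix), and every part of (Iso) except isotropy.

The two profiles of a pair are concentric. The section is therefore a Poisson-grain model of balls, in which profiles of squared radius greater than $s$ have intensity

$$\int_{\mathbb R}\Big(e^{-s-z^2}+e^{-s-(z+1)^2}-e^{-2s-z^2-(z+1)^2}\Big)dz=2\sqrt\pi\,e^{-s}-\sqrt{\pi/2}\;e^{-1/2}e^{-2s}.$$

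The same intensity arises from Poisson centres of intensity $\mu'=2-e^{-1/2}$ with squared radius $T'$ given by

$$\mu'\,\mathsf P(T'>t)=2e^{-t}-e^{-1/2}e^{-2t}.$$

This law has a positive density and is not exponential. The two models thus have different diameter distributions but identically distributed sections.

**Example 6.2 (Sizes with $w=0$ cannot be recovered).** Assume (Iso), and suppose that $w=0$ and $f>0$ on a bounded open interval $J$. Then, almost surely, the uncovered part of each shell $\{y:|y-X_i|^2\in J\}\setminus\Xi^{(i)}$ has volume zero. It is open and therefore empty.

Change $f$ arbitrarily within $J$, keeping its mass there. The new model is obtained by redrawing those marks that lie in $J$. Only finitely many of these changes can affect a given bounded set, and we make them one at a time. Given $\Phi$, each intermediate configuration has a law that is absolutely continuous with respect to the original one. The relevant shell is thus covered at every step, and the union never changes. Even the whole set $\Xi$ carries no information on the shape of $f$ within $J$.

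Several questions remain open. If the support of $f$ has gaps, (2.5) determines $f$ on each visible interval only up to a constant. We do not know whether the section determines the ratios of these constants. For $d=1$ the method fails, because endpoints do not reveal the size of a profile.

We have proved the optimal rates on compact size ranges, and only consistency for the whole DF. We have not treated the estimation of $c_n$, the best asymptotic variance, or errors in measuring arcs and angles.
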